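\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\gH}{\mathcal H}
\newcommand{\MMD}{\operatorname{MMD}_k}

\title{Bounding the Error of Interventional MMD Flow\\ with a Single Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle sampler driven by an estimated kernel mean embedding must still be judged against the true target law. For Interventional Maximum Mean Discrepancy Flow (IMMD-Flow), the main theorem of \citet{bozkurt} bounds this error with high probability. Its proof combines descent in expectation, Gaussian concentration for Lipschitz functions, a union bound over iterations, and a nonlinear recursion. We give an elementary proof that follows one number, the logarithm of an exponential moment of the squared MMD to the true target. This number obeys a linear recursion, and one application of Markov's inequality gives the theorem. The conclusion is also stronger: the finite-particle term does not grow with the number of iterations, the decay exponent is four times larger, and the estimated target may have any norm.
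\end{abstract}

\section{Introduction}

Sampling from an interventional law is difficult because no draws from that law are observed. IMMD-Flow \citep{bozkurt} estimates its kernel mean embedding from observational data and moves $M$ particles toward the estimate by noise-injected MMD descent \citep{arbel}. The central guarantee for this method is the estimated-target particle bound \citep[Theorem~5.3]{bozkurt}. It splits the error after $R$ steps into contributions from optimization, target estimation, and the finite number of particles.

The existing proof extends the analysis of \citet{chen}, and it follows the distance $x_r$ from the particles to the \emph{estimated} target. A descent lemma controls the conditional mean of $x_{r+1}^2$, after the gradient-dominance assumption has been transferred from the true target to the estimated one. Gaussian concentration then controls the fluctuation of $x_{r+1}$, and a union bound makes this hold at every step. One lemma concerns $x_{r+1}^2$ and the other $x_{r+1}$, so together they give a nonlinear recursion of the form
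\begin{equation}
x_{r+1}\le\sqrt{\rho_rx_r^2+q}+\zeta_r .
\label{eq:old-recursion}
\end{equation}
Solving it takes a Lipschitz comparison argument and estimates of one product and two weighted sums of products.

In this note, we follow the squared MMD $\Delta_r$ to the \emph{true} target and prove descent directly for its exponential moment. For a fixed $\lambda$ proportional to $M$, the numbers $L_r=\lambda^{-1}\log\E\exp(\lambda\Delta_r)$ satisfy
\begin{equation}
L_{r+1}\le(1-a_r)L_r+b,
\label{eq:recursion}
\end{equation}
where $a_r$ is proportional to the squared noise level and $b$ to the squared target error. The reason is that a Taylor expansion bounds $\Delta_{r+1}-\Delta_r$ by an average of $M$ bounded, conditionally independent scalars. Its exponential moment factorizes, and $\exp(x)\le1+x+x^2$ handles each factor. Recursions for exponential moments are an established tool \citep{hajek,harvey,madden}; our observation is that here one such recursion does the work of both earlier lemmas.

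The note makes two contributions: (i) a self-contained proof of the full particle bound that needs no Gaussian concentration, no union bound, no nonlinear recursion, and no transfer of the dominance assumption; and (ii) a sharper inequality, which the same proof gives at no extra cost.

Section~\ref{sec:problem} fixes the setting and recalls the theorem, and Section~\ref{sec:guarantees} states our version of it. Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proofs} contains all proofs.

\section{Problem Statement}
\label{sec:problem}

We first describe the sampler, and then the assumptions and conclusion of the theorem to be proved. All three are due to \citet{bozkurt}.

\medskip
\noindent\textbf{Target and particle dynamics.}
Let $k$ be a bounded positive-definite kernel on $\mathbb R^d$, with reproducing kernel Hilbert space $\gH$ and feature map $\varphi(z)=k(z,\cdot)$. For probability measures $Q,Q'$, write $\mu_Q=\int\varphi\,dQ$ and $\MMD(Q,Q')=\|\mu_Q-\mu_{Q'}\|_{\gH}$. The interventional law $Q^\pi$ has embedding $\chi=\mu_{Q^\pi}$. The sampler receives an estimate $\widetilde h\in\gH$, built from $n$ observations and $J$ intervention draws per observation, with error
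\[
e_{n,J}:=\|\widetilde h-\chi\|_{\gH}.
\]
Its construction plays no role below, and $\widetilde h$ need not embed a probability measure. Let $\mathcal D$ collect the data and the randomness used to build it. Except in Corollary~\ref{cor:consistency}, we fix a realization of $\mathcal D$, and all probabilities and expectations are conditional on it.

The velocity associated with a target $h\in\gH$ is
\begin{equation}
v_h(Q,z):=-\nabla_z\langle\mu_Q-h,\varphi(z)\rangle_{\gH}
=D\varphi(z)^*(h-\mu_Q).
\label{eq:velocity}
\end{equation}
From an arbitrary, possibly random, initial configuration, the particles evolve by
\[
Z_j^{(r+1)}=Z_j^{(r)}+\tau\,v_{\widetilde h}\bigl(\widehat Q_M^{(r)},Z_j^{(r)}+\beta_rU_j^{(r)}\bigr),
\qquad
\widehat Q_M^{(r)}:=\frac1M\sum_{j=1}^M\delta_{Z_j^{(r)}} .
\]
The $U_j^{(r)}\sim\mathcal N(0,I_d)$ are independent of one another, of $\mathcal D$, and of the initialization. We write $\E_r$ for expectation given the initialization and the noise used before step $r$, and $|\cdot|$ for the Euclidean norm.

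\begin{assumption}[Smoothness and schedules]
\label{ass:smooth}
The map $\varphi:\mathbb R^d\to\gH$ is of class $C^2$, and for some $\kappa\ge1$ each of $\|\varphi(z)\|_{\gH}$, $\|D\varphi(z)\|_{\rm op}$, and $\|D^2\varphi(z)\|_{\rm op}$ is at most $\kappa$ for all $z$. Moreover, $\beta_r=c_\beta(r+1)^{-\alpha}$ and
\[
0<\tau\le\frac1{12\kappa^2d},\qquad
0<c_\beta\le\frac1{2\sqrt d},\qquad
0\le\alpha<\frac12 .
\]
\end{assumption}

\begin{assumption}[Noisy gradient dominance]
\label{ass:dominance}
Almost surely, for every $0\le r<R$,
\[
\frac1M\sum_{j=1}^M\E_r\bigl|v_\chi\bigl(\widehat Q_M^{(r)},Z_j^{(r)}+\beta_rU_j^{(r)}\bigr)\bigr|^2
\ge4\kappa^2d\beta_r^2\,\MMD^2(\widehat Q_M^{(r)},Q^\pi).
\]
\end{assumption}

\noindent\textbf{The bound to be proved.}
Set
\[
c:=\frac{\tau\kappa^2d\,c_\beta^2}{16(1-2\alpha)} .
\]
Under these two assumptions, Theorem~5.3 of \citet{bozkurt} provides constants $C_0,C_1,C_2>0$, determined by $\kappa,d,\tau,c_\beta,\alpha$, with the following property. If $\|\widetilde h\|_{\gH}\le\kappa$, $R\ge1$, and $\delta\in(0,1)$, then with probability at least $1-\delta$,
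\begin{equation}
\MMD(\widehat Q_M^{(R)},Q^\pi)
\le C_0\exp(-cR^{1-2\alpha})+(1+C_1R^\alpha)e_{n,J}
+C_2R^\alpha\sqrt{\frac{\log(R/\delta)}M}.
\label{eq:original}
\end{equation}

\section{Statistical Guarantees}
\label{sec:guarantees}

We state the particle bound for a given target error, and then record the rate that follows when this error vanishes.

\subsection{Sampling error}

\begin{theorem}[Particle bound for an arbitrary estimated target]
\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:dominance} hold, and put $C_1=\sqrt{3/(dc_\beta^2)}$ and $C_2=\kappa^2\sqrt{40\tau}$. For $R\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\MMD(\widehat Q_M^{(R)},Q^\pi)
\le2\kappa\exp\bigl\{-4c(R^{1-2\alpha}-1)\bigr\}
+C_1R^\alpha e_{n,J}
+C_2\sqrt{\frac{\log(1/\delta)}M}.
\label{eq:main}
\end{equation}
In particular, \eqref{eq:original} holds with these $C_1,C_2$ and $C_0=2\kappa\exp(c)$, whatever the value of $\|\widetilde h\|_{\gH}$.
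\end{theorem}

Appendix~\ref{app:particle} proves the theorem. Each term of \eqref{eq:main} is at most the corresponding term of \eqref{eq:original}, and the last one no longer depends on $R$. The condition on $\|\widetilde h\|_{\gH}$ is unnecessary because we expand the distance to $\chi$, which never exceeds $2\kappa$.

\subsection{Consistency}

\begin{corollary}[Sampling rate]
\label{cor:consistency}
Suppose $e_{n,J}=O_p(n^{-s})$ for some $s>0$. Fix $C_R\ge s/(4c)$ and take
\[
R_n=\bigl\lceil(C_R\log n)^{1/(1-2\alpha)}\bigr\rceil,
\qquad M_n\ge n^{2s}.
\]
If Assumptions~\ref{ass:smooth} and~\ref{ass:dominance} hold for these budgets, with parameters that do not vary with $n$, then
\[
\MMD\bigl(\widehat Q_{M_n}^{(R_n)},Q^\pi\bigr)
=O_p\bigl(n^{-s}(\log n)^{\alpha/(1-2\alpha)}\bigr).
\]
\end{corollary}

Conditions under which the doubly robust estimator has $e_{n,J}=O_p(n^{-s})$ are given by \citet[Proposition~5.5]{bozkurt}. Their Corollary~5.6 reaches the same sampling rate with $C_R=s/c$ and $M_n=\lceil n^{2s}\log\log n\rceil$.

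\section{Conclusion}

The particle bound for IMMD-Flow follows from one Taylor expansion and a linear recursion for an exponential moment. This argument also makes the finite-particle term independent of the horizon. Like the original theorem, the result assumes noisy gradient dominance along the trajectory, and we do not address when that condition holds.

\subsection*{AI use statement}

This note, including its proofs, was written by an AI model.

\appendix

\section{Discussion of Related Work}
\label{app:related}

\paragraph{Noise-injected MMD descent.}
\citet[Proposition~8]{arbel} introduced the noisy update and the dominance condition, and proved convergence at the population level. \citet{chen} obtained a finite-particle bound for a known target from descent in expectation, concentration at each step, and a union bound. \citet[Appendix~D.2]{bozkurt} extended that scheme to an estimated target, and theirs is the only earlier proof of \eqref{eq:original} that we know. We take the Taylor expansion and polarization step from their descent lemma. We apply it to the distance to $\chi$ instead of the distance to $\widetilde h$, and we exponentiate before taking expectations.

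\paragraph{Exponential moments and biased gradients.}
Deriving exponential-moment bounds from negative drift goes back at least to \citet{hajek}. In stochastic optimization, \citet[Theorem~4.1]{harvey} use a recursion for the moment generating function to avoid both a union bound and a nonlinear recurrence. \citet[Proposition~5 and Theorem~6]{madden} adapt this idea to Polyak--\L{}ojasiewicz objectives with centered sub-Gaussian gradient noise. Our passage from Lemma~\ref{lem:descent} to Theorem~\ref{thm:main} is an instance of their method. The lemma itself allows the perturbed velocities to be biased, and uses the quadratic bound on the exponential familiar from proofs of Bernstein's inequality. Viewing the target error as a bounded gradient bias for the true objective follows the usual analysis of biased stochastic gradients, as in \citet{ajalloeian}. No result from these papers is invoked below.

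\section{Theoretical Analysis}
\label{app:proofs}

\subsection{Proof of the particle bound}
\label{app:particle}

Write
\[
\Delta_r:=\MMD^2(\widehat Q_M^{(r)},Q^\pi),\qquad
a_r:=\tfrac12\tau\kappa^2d\beta_r^2,\qquad
b:=\tfrac32\tau\kappa^2e_{n,J}^2,\qquad
\lambda:=\frac M{40\tau\kappa^4}.
\]
Every probability measure has an embedding of norm at most $\kappa$, so $\Delta_r\le4\kappa^2$. By Assumption~\ref{ass:smooth}, the sequence $(a_r)$ is nonincreasing and lies in $(0,1)$.

\begin{lemma}[Descent of the exponential moment]
\label{lem:descent}
If Assumptions~\ref{ass:smooth} and~\ref{ass:dominance} hold, then almost surely, for $0\le r<R$,
\[
\E_r\exp(\lambda\Delta_{r+1})\le\exp\bigl\{\lambda(1-a_r)\Delta_r+\lambda b\bigr\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L_r:=\lambda^{-1}\log\E\exp(\lambda\Delta_r)$. Take expectations in Lemma~\ref{lem:descent} and apply Jensen's inequality to the concave map $x\mapsto x^{1-a_r}$. This gives the recursion \eqref{eq:recursion}, namely $L_{r+1}\le(1-a_r)L_r+b$.

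Put $\ell:=b/a_{R-1}=(C_1R^\alpha e_{n,J})^2$. For $r<R$ we have $b\le a_r\ell$, and hence $L_{r+1}-\ell\le(1-a_r)(L_r-\ell)$. Since $L_0-\ell\le4\kappa^2$,
\[
L_R-\ell\le4\kappa^2\exp\Bigl(-\sum_{r<R}a_r\Bigr)
\le4\kappa^2\exp\bigl\{-8c(R^{1-2\alpha}-1)\bigr\},
\]
where the last step uses $\sum_{r<R}(r+1)^{-2\alpha}\ge\int_1^Rx^{-2\alpha}dx$. Markov's inequality for $\exp(\lambda\Delta_R)$ shows that, with probability at least $1-\delta$,
\[
\Delta_R\le L_R+\frac{\log(1/\delta)}\lambda
\le4\kappa^2\exp\bigl\{-8c(R^{1-2\alpha}-1)\bigr\}+(C_1R^\alpha e_{n,J})^2+C_2^2\,\frac{\log(1/\delta)}M .
\]
Taking square roots gives \eqref{eq:main}. Because $R\ge1$, this implies \eqref{eq:original} term by term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Fix $r$ and abbreviate $Q=\widehat Q_M^{(r)}$, $Z_j=Z_j^{(r)}$, and $U_j=U_j^{(r)}$. Define
\[
u_j:=v_\chi(Q,Z_j),\qquad
w_j:=v_\chi(Q,Z_j+\beta_rU_j),\qquad
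\varepsilon_j:=D\varphi(Z_j+\beta_rU_j)^*(\widetilde h-\chi).
\]
By \eqref{eq:velocity}, particle $j$ moves by $\tau(w_j+\varepsilon_j)$. The bounds on $D\varphi$ and $D^2\varphi$ give
\begin{equation}
|u_j|,|w_j|\le2\kappa^2,\qquad
|w_j-u_j|\le\kappa\beta_r|U_j|\sqrt{\Delta_r},\qquad
|\varepsilon_j|\le\kappa e_{n,J}.
\label{eq:bounds}
\end{equation}

\medskip
\noindent\textbf{Pathwise expansion.}
Let $g(t):=M^{-1}\sum_j\varphi\bigl(Z_j+t(w_j+\varepsilon_j)\bigr)-\chi$ and $f(t):=\|g(t)\|_{\gH}^2$, so that $f(0)=\Delta_r$ and $f(\tau)=\Delta_{r+1}$. With $S:=M^{-1}\sum_j|w_j+\varepsilon_j|^2$, we have $\|g\|_{\gH}\le2\kappa$, $\|g'\|_{\gH}^2\le\kappa^2S$, and $\|g''\|_{\gH}\le\kappa S$. Therefore
\[
f'(0)=-\frac2M\sum_j\langle u_j,w_j+\varepsilon_j\rangle,
\qquad
f''=2\|g'\|_{\gH}^2+2\langle g,g''\rangle_{\gH}\le6\kappa^2S .
\]
Since $3\tau\kappa^2\le1/4$, Taylor's theorem yields
\[
\Delta_{r+1}\le\Delta_r+\frac\tau M\sum_j
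\Bigl\{-2\langle u_j,w_j\rangle-2\langle u_j,\varepsilon_j\rangle+\tfrac14|w_j+\varepsilon_j|^2\Bigr\}.
\]
The first term in braces equals $|w_j-u_j|^2-|u_j|^2-|w_j|^2$. The second is at most $|u_j|^2+|\varepsilon_j|^2$, and the third is at most $\frac12|w_j|^2+\frac12|\varepsilon_j|^2$. Adding them and using $\frac32\tau|\varepsilon_j|^2\le b$, we obtain
\begin{equation}
\Delta_{r+1}\le\Delta_r+b+\frac\tau M\sum_j(A_j-B_j),
\qquad
A_j:=|w_j-u_j|^2,\quad B_j:=\tfrac12|w_j|^2 .
\label{eq:pathwise}
\end{equation}

\medskip
\noindent\textbf{Exponential moment.}
Let $\theta:=\lambda\tau/M=1/(40\kappa^4)$. By \eqref{eq:bounds}, $0\le\theta A_j\le\frac25$ and $0\le\theta B_j\le\frac1{20}$. The inequalities $\exp(x)\le1+x+x^2$ for $|x|\le1$ and $(A_j-B_j)^2\le A_j^2+B_j^2$ then give
\begin{equation}
\exp\{\theta(A_j-B_j)\}\le1+\tfrac75\theta A_j-\tfrac{19}{20}\theta B_j .
\label{eq:scalar}
\end{equation}
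Next, \eqref{eq:bounds} with $\E_r|U_j|^2=d$ bounds the mean of $A_j$, and Assumption~\ref{ass:dominance} bounds that of $\sum_jB_j$:
\begin{equation}
\theta\sum_j\E_rA_j\le2\lambda a_r\Delta_r,
\qquad
\theta\sum_j\E_rB_j\ge4\lambda a_r\Delta_r .
\label{eq:means}
\end{equation}
Given the past, $(A_j,B_j)$ is a function of $U_j$ alone, so these pairs are conditionally independent. Combining \eqref{eq:pathwise}--\eqref{eq:means} with $1+x\le\exp(x)$, we conclude that
\[
\E_r\exp\{\lambda(\Delta_{r+1}-\Delta_r-b)\}
\le\prod_j\E_r\exp\{\theta(A_j-B_j)\}
\le\exp\Bigl\{\Bigl(\tfrac{14}5-\tfrac{19}5\Bigr)\lambda a_r\Delta_r\Bigr\}
=\exp(-\lambda a_r\Delta_r).\qedhere
\]
\end{proof}

\begin{remark}[Role of the Gaussian noise]
The proof uses only the independence of the perturbations and the bound $\E|U_j^{(r)}|^2\le d$. Theorem~\ref{thm:main} therefore holds for any noise with these two properties, provided Assumption~\ref{ass:dominance} holds for that noise.
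\end{remark}

\subsection{Proof of the sampling rate}

\begin{proof}[Proof of Corollary~\ref{cor:consistency}]
Fix $\delta\in(0,1)$. Averaging over $\mathcal D$ shows that \eqref{eq:main} holds with unconditional probability at least $1-\delta$. At $R=R_n$ and $M=M_n$, its first term is $O(n^{-s})$ because $4cR_n^{1-2\alpha}\ge s\log n$. Its second term is $O_p\bigl(n^{-s}(\log n)^{\alpha/(1-2\alpha)}\bigr)$, and its third is at most $C_2n^{-s}\sqrt{\log(1/\delta)}$. Since $\delta$ was arbitrary, the stated rate follows.
\end{proof}

\end{document}
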